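# Sharp blockwise rates for projection free methods on product domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze, Rinaldi and Zeffiro proved that block-coordinate Frank-Wolfe variants with the Short Step Chain procedure converge linearly under a Kurdyka-Łojasiewicz inequality. Their bound multiplies the number of blocks, the global Lipschitz constant of the gradient, and the condition number of the worst block. We replace this product by a sum. On polytopes, the condition number of a block multiplies only the curvature inside that block, and the coupling between blocks enters through one term that is free of geometry. For twice continuously differentiable objectives this term disappears near any local minimizer that is strict or satisfies strict complementarity. In general neither term can be improved, whatever the order of the blocks. The analysis also weakens the angle condition and needs no assumption on sublevel sets.

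## 1 Introduction

This paper concerns the problem

$$\min_{x\in C} f(x),\qquad C=C_1\times\dots\times C_m, \tag{1}$$

where each $C_i\subset\mathbb R^{n_i}$ is closed, convex and not a singleton. The objective $f$ is continuously differentiable and may be non-convex. Structural SVMs, traffic assignment and dictionary learning all lead to problems of this form (see [1]). In many of them a linear function is much easier to minimize over $C_i$ than a quadratic one, which favours Frank-Wolfe (FW) methods.

The block-coordinate FW method was introduced in [2]. Its away-step and pairwise versions were studied in [3], where a linear decrease was shown only at iterates from which no step is cut short by the boundary. Bomze, Rinaldi and Zeffiro [1] removed this restriction with the Short Step Chain (SSC) procedure of [4]. They assume an $L$-Lipschitz gradient, a Kurdyka-Łojasiewicz (KL) inequality with constant $\mu$, and an angle condition with constant $\tau$ in all blocks. For greedy and for uniformly random selection, their main theorem gives the local contraction factor $1-1/K$ with

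$$K=\frac{4mL(1+\tau)^2}{\mu\tau^2}. \tag{2}$$

As far as we know, this is still the best linear rate for such methods in the non-convex case. Later work gives sublinear rates for deterministic block activation [5], and linear rates for methods that update all blocks of a convex problem on a product of polytopes [6, 7].

By (2), $m$ single-block iterations achieve only what one full iteration does. The usual advantage of coordinate methods is that $L$ can be replaced by the curvature $L_i$ inside each block [8], which may be far smaller. For projected methods on non-convex constrained problems, linear rates with steps $1/L_i$ are known under inequalities imposed on the projected step itself [9, 10]. The KL inequality only controls a slope, and a steep direction may hit the boundary at once. The proof in [1] deals with this by comparing gradients at two different points. With steps of size $1/L_i$, that comparison produces a term of order $L^2/L_i$.

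We keep the algorithm of [1], but run the SSC in block $i$ with the constant $L_i$. Let $\rho\le L$ be the weak convexity modulus of $f$, and let $\tau_i$ be the geometric constant of block $i$ given in Proposition 1. For greedy selection and for importance sampling we obtain the following orders of $K$.

| Setting | Order of $K$ |
|---|---|
| Angle condition, [1] | $mL/(\mu\min_i\tau_i^2)$ |
| Angle condition, Theorem 1 | $(1+\rho/\mu)\sum_i 1/\tau_i+\sum_i L_i/(\mu\tau_i^2)$ |
| FW variants on polytopes, Theorem 1 | $m(1+\rho/\mu)+\sum_i L_i/(\mu\tau_i^2)$ |
| The same, near a minimizer as in Theorem 2 | $m+\sum_i L_i/(\mu\tau_i^2)$ |

For example, take $m$ simplices of dimension $d$, with $\mu\le L_i=1$ and $L$ of order $m$. Then (2) has order $m^2d/\mu$, while the last two rows give $m(m+d)/\mu$ and $md/\mu$.

We also prove the following.

- Both terms in Theorem 1 are sharp up to an absolute constant, for every rule that updates one block at a time.
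- The angle condition can be replaced by a weaker one, which also covers the classic FW direction on balls.
- The two assumptions on sublevel sets made in [1] can be dropped. For random sampling the price is an exceptional event of exponentially small probability.

When all $L_i$ equal $L$ and all $\tau_i$ coincide, our bound has the order of (2). The lower bound shows that this is unavoidable for the method.

Section 2 describes the method and Section 3 states the main result. Section 4 treats local rates on polytopes, Section 5 gives lower bounds, and Section 6 concludes. The proofs of the theorems are in the appendix.

### 1.1 Notation

We write $x^{(i)}$ for the $i$-th block of $x$, $t_+=\max(t,0)$, and $\hat d=d/\|d\|$, with $\hat 0=0$. Open and closed Euclidean balls are $B_r(x)$ and $\bar B_r(x)$. For a point $x$ of a closed convex set $Q$, the minimal face of $Q$ containing $x$ is $\mathcal F(x)$, and

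$$\pi_x(g)=\sup_{z\in Q\setminus\{x\}}\frac{\langle g,z-x\rangle_+}{\|z-x\|}.$$

This is the norm of the projection of $g$ onto the tangent cone at $x$ [4, Proposition 2.2].

## 2 The block-coordinate method

The scheme is that of [1], with one parameter $L_i>0$ per block. The choice $L_i=L$ gives the original method.

**Algorithm 1.** Choose $x_0\in C$. For $k=0,1,\dots$:

1. Select a set of blocks $\mathcal M_k$.
2. For $i\in\mathcal M_k$, set $x_{k+1}^{(i)}=\mathrm{SSC}(x_k^{(i)},-\nabla f(x_k)^{(i)},L_i)$. Leave the other blocks unchanged.

The SSC uses a direction rule $\mathcal A$ on the block. Given $(y,g)$, the rule returns $0$ if $y$ maximizes $\langle g,\cdot\rangle$ on the block. Otherwise it returns a direction $d$ with $\langle g,d\rangle>0$, together with a maximal step $\alpha^{\max}>0$ that preserves feasibility.

**Algorithm 2: $\mathrm{SSC}(x,g,\ell)$, from [4].** Set $y_0=x$. For $j=0,1,\dots$:

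1. Obtain $d_j$ and $\alpha_j^{\max}$ from $\mathcal A(y_j,g)$. If $d_j=0$, return $y_j$.
2. Let $\Omega_j=\{y:\ \ell\|y-x\|^2\le\langle g,y-x\rangle,\ \ \ell\|y-x\|\le\langle g,\hat d_j\rangle\}$.
3. If $y_j\in\Omega_j$, let $\beta_j=\max\{\beta\ge0: y_j+\beta d_j\in\Omega_j\}$. Otherwise let $\beta_j=0$.
4. Set $\alpha_j=\min(\alpha_j^{\max},\beta_j)$ and $y_{j+1}=y_j+\alpha_jd_j$. If $\alpha_j=\beta_j$, return $y_{j+1}$.

Let $s$ maximize $\langle g,\cdot\rangle$ on the block. The classic FW direction is $s-y$, with maximal step $1$. On a polytope $\operatorname{conv}V$, with $V$ a finite set of atoms and $s\in V$, there are three standard variants (see [4, 11]).

- **Pairwise (PFW).** The point $y$ is stored as a convex combination of active atoms, and $v$ is an active atom minimizing $\langle g,\cdot\rangle$. The direction is $s-v$, and the maximal step is the weight of $v$.
- **Away-step (AFW).** The direction is whichever of $s-y$ and $y-v$ has the larger product with $g$. A maximal step along $y-v$ removes $v$ from the active set.
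- **In-face (FDFW).** This is like AFW, but $v$ minimizes $\langle g,\cdot\rangle$ on $\mathcal F(y)$ and the maximal step is the largest feasible one. Here $V$ is the vertex set.

For all these rules the SSC terminates [4], and $s$ needs to be computed only once per call.

### 2.1 Block selection strategies

For $x\in C$ and $g=-\nabla f(x)$, define the *gain* of block $i$ as

$$G_i=\langle g^{(i)},\ \mathrm{SSC}(x^{(i)},g^{(i)},L_i)-x^{(i)}\rangle\ge0 .$$

Ties in $\mathcal A$ are broken by a fixed rule, so the gains at $x_k$ are determined before $\mathcal M_k$ is chosen.

**Definition 1 (Parallel selection).** $\mathcal M_k$ contains all blocks.

**Definition 2 (Gauss-Southwell, or GS, selection).** $\mathcal M_k$ consists of one block of largest gain.

**Definition 3 (Random sampling).** $\mathcal M_k=\{i\}$ with probability $p_i>0$, independently of the past.

These are the strategies of [1], where $p_i=1/m$.

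## 3 Convergence analysis

We bound curvature from above and from below separately.

**Assumption 1.** There is $\rho\ge0$ such that, for $x,y\in C$,

$$-\frac\rho2\|y-x\|^2\ \le\ f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ \le\ \sum_i\frac{L_i}2\|y^{(i)}-x^{(i)}\|^2. \tag{3}$$

For GS selection and random sampling, the upper bound is required only when $x$ and $y$ differ in a single block.

An $L$-Lipschitz gradient allows $L_i=\rho=L$. Convex objectives allow $\rho=0$. If $f$ is linear or concave in block $i$, any $L_i>0$ is admissible for the single-block strategies.

The *angle condition* of [1, 4] requires $\langle g,\hat d\rangle\ge\tau_i\pi_y(g)$ for every direction $d$ returned by $\mathcal A(y,g)$ in block $i$, where $\tau_i\in(0,1]$. We use a condition on the outcome of the whole chain instead.

**Assumption 2 (Gain bound).** There are $a_i\ge1$ and $b_i\ge0$ such that, at every $x\in C$, the SSC terminates in each block and

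$$\langle-\nabla f(x)^{(i)},z-x^{(i)}\rangle\ \le\ a_iG_i+\sqrt{b_iG_i}\,\|z-x^{(i)}\|\qquad\text{for all }z\in C_i. \tag{4}$$

For a polytope $C_i=\operatorname{conv}V_i$, let $D_i$ be its diameter and let

$$\Phi_i=\min_F\ \operatorname{dist}\big(F,\operatorname{conv}(V_i\setminus F)\big),$$

where $F$ ranges over the nonempty proper faces. This is the facial distance [12], which equals the pyramidal width of [11].

**Proposition 1.** *Assumption 2 holds in block $i$ in each of the following cases.*

1. *The SSC terminates and the angle condition holds. Then $a_i=1+1/\tau_i$ and $b_i=L_i/\tau_i^2$.*
2. *The block is a polytope and the rule is PFW, AFW or FDFW. Then $a_i=1$ and $b_i=L_i/\tau_i^2$, where $\tau_i=\Phi_i/D_i$ for PFW and $\tau_i=\Phi_i/(2D_i)$ for the other two.*
3. *The rule is the classic FW direction, and for some $\zeta_i>0$ we have $\langle-\nabla f(x)^{(i)},s-x^{(i)}\rangle\ge \zeta_i\|s-x^{(i)}\|^2$ at all $x\in C$. Then $a_i=\max(1,L_i/\zeta_i)$ and $b_i=0$.*

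For PFW and AFW, the values of $\tau_i$ in case 2 are the angle constants established in [4, Proposition 3.1]. The point of case 2 is that $a_i$ does not depend on them.

Case 3 is the classical setting of [13]. It holds on a ball of radius $R$ when the block gradient has norm at least $2R\zeta_i$, although the FW direction violates the angle condition there.

The last assumption is the KL inequality used in [1].

**Assumption 3.** The point $x_*$ is stationary, with value $f_*$. There are $\mu,\delta,\eta>0$ such that

$$\pi_x(-\nabla f(x))^2\ge2\mu\,(f(x)-f_*)$$

for all $x\in C\cap B_\delta(x_*)$ with $f_*<f(x)<f_*+\eta$.

We can now state the main result. Put $h_k=(f(x_k)-f_*)_+$ and $L_{\min}=\min_iL_i$.

**Theorem 1.** *Let Assumptions 1–3 hold, and set*

$$w_i=4a_i\Big(1+\frac\rho\mu\Big)+\frac{2b_i}\mu. \tag{5}$$

*Let $q=1-1/K$, where*

$$K=\max_iw_i\ \ \text{(parallel)},\qquad K=\sum_iw_i\ \ \text{(GS)},\qquad K=\max_i\frac{w_i}{p_i}\ \ \text{(random)}.$$

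*There are $\tilde\delta,c>0$ such that the following holds for $x_0\in C\cap B_{\tilde\delta}(x_*)$.*

- *For parallel and GS selection, $h_k\le q^kh_0$ for all $k$. If no iterate has value below $f_*$, then $x_k$ converges to a point $\tilde x$, and*
$$\|x_k-\tilde x\|^2\le \frac{8K}{L_{\min}}\,q^kh_0 .$$
- *For random sampling, there is an event $E$ with $\mathbb P(E)\ge1-e^{-c/h_0}$ and $\mathbb E[h_k\mathbf 1_E]\le q^kh_0$ for all $k$. Let $E'$ be the part of $E$ on which no iterate has value below $f_*$. On $E'$ the iterates converge almost surely to a point $\tilde x$, and*
$$\mathbb E\big[\|x_k-\tilde x\|^2\mathbf 1_{E'}\big]\le \frac{8K}{L_{\min}}\,q^kh_0 .$$

*If $x_*$ is a local minimizer, no iterate has value below $f_*$ (on $E$, for random sampling). If $\delta=\eta=\infty$, every $x_0\in C$ is allowed and $\mathbb P(E)=1$.*

The proof never compares two gradients. The KL inequality provides a point $z$, within a prescribed distance of $x$, at which $f$ is smaller by a definite amount. The gain bound then shows that the SSC captures enough of that decrease.

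**Remark 1.** Sampling with $p_i\propto w_i$ gives $K=\sum_iw_i$, the GS rate, with one block gradient per iteration. In case 2 of Proposition 1, the choice $p_i=\frac1{2m}+\frac{b_i}{2\sum_jb_j}$ loses at most a factor $2$ and uses neither $\mu$ nor $\rho$. Sums of coordinate condition numbers are familiar from unconstrained convex coordinate descent [8, 14, 15].

**Remark 2.** For a $\mu$-strongly convex objective on a product of polytopes, the result is global, with $K=4m+\frac2\mu\sum_iL_i/\tau_i^2$ for GS selection and for $p_i\propto w_i$. Only block constants appear, and no condition on drop steps is needed.

**Remark 3.** The rates of [1] are recovered as follows. Take $L_i=\rho=L\ge\mu$ and $\tau_i=\tau$ in case 1 of Proposition 1. The constants $a,b$ are then common to all blocks, and inequality (9) below allows the weight $w=(\sqrt b+\sqrt{2a(\rho+\mu)})^2/\mu$ in place of (5). It satisfies

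$$w\le\frac L\mu\Big(\frac1\tau+2\sqrt{1+\frac1\tau}\Big)^2<\frac{4L(1+\tau)^2}{\mu\tau^2}.$$

Next, $f\le f(x_k)$ on the segment $[x_k,x_{k+1}]$, by (3) and Lemma 1 below. In [1] it is assumed that $f_*$ is minimal on the component of the initial sublevel set containing $x_0$. This therefore excludes iterates below $f_*$.

For random sampling, [1] also assumes that $f>f_*$ on the feasible part of a sphere around $x_*$ of radius $\delta'\le\delta$. By compactness we may take $\delta'<\delta$. For $x_0$ close to $x_*$ the iterates cannot cross this sphere, Lemma 4 applies along the whole run, and we may take $\mathbb P(E)=1$.

Theorem 1 does not require $x_*$ to be a minimizer, so it also applies to runs with an arbitrary start.

**Corollary 1.** *Let $C$ be compact and let Assumptions 1 and 2 hold. Suppose that $f$ takes finitely many values on its stationary points, and that Assumption 3 holds at each of these points with the same $\mu$. Then, from any $x_0\in C$, the iterates converge to a stationary point $\tilde x$, with*

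$$f(x_k)-f(\tilde x)=O(q^k),\qquad\|x_k-\tilde x\|=O(q^{k/2}).$$

*For random sampling this holds almost surely, with random constants.*

Every quadratic function on a product of polytopes satisfies the hypotheses on stationary points [16, 17]. For randomized block proximal methods, almost sure convergence of the whole sequence under the KL property is proved in [18].

## 4 Local rates on products of polytopes

On polytopes the term $\rho/\mu$ can be removed under a mild condition on the nearby minimizers.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $C$ is a polytope, that $x_*$ is a local minimizer, and that $f$ is twice continuously differentiable near $x_*$. Suppose also that*

$$\text{every }z\in C\text{ close enough to }x_*\text{ with }f(z)=f_*\text{ lies in }\mathcal F(x_*). \tag{6}$$

*Then the local conclusions of Theorem 1 hold with*

$$w_i=6a_i+\frac{6b_i}\mu .$$

Condition (6) holds at every strict local minimizer, with or without strict complementarity. Without it the active face need not be identified, and $f$ may be non-convex on the faces visited by the iterates.

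Condition (6) also holds under strict complementarity, that is, when $\mathcal F(x_*)$ is the set of minimizers of $\langle\nabla f(x_*),\cdot\rangle$ on $C$. Indeed, a point $z$ as in (6) is a local minimizer, so it minimizes $\langle\nabla f(z),\cdot\rangle$ on $C$. A small perturbation of a linear function on a polytope creates no new minimizers. In this case $x_*$ need not be isolated.

In both cases, the three FW variants with GS selection or importance sampling have

$$K=6m+\frac6\mu\sum_i\frac{L_i}{\tau_i^2}.$$

This is the convex rate of Remark 2 up to a factor $3$. Apart from its effect on $\mu$, the coupling influences only the size of the neighbourhood and the constant $c$.

## 5 Lower bounds

Let $W=\sum_iw_i$, with the weights (5). Theorem 1 gives $h_k\le e^{-k/W}h_0$ for GS selection. The next result shows that each of the two terms in $W$ has the right order.

**Theorem 3.** *In each case below there is an instance with the given constants, a quadratic objective and a unique minimizer $x_*$, satisfying Assumptions 1–3 for single-block updates. It has starting points arbitrarily close to $x_*$ from which every sequence of single-block updates satisfies*

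$$h_k\ge e^{-64k/W}h_0>0\qquad\text{for all }k .$$

1. *Any $m$, any $L_i\ge\mu>0$ and any $\tau_i\in(0,1/6]$. Here $\rho=0$, the blocks are triangles, the rule is PFW, and $(a_i,b_i)=(1,L_i/\tau_i^2)$.*
2. *Any even $m$, any $\rho\ge2\mu>0$ and any $L_i\in(0,\rho/6]$. Here the blocks are compact convex sets in the plane, the rule is the classic FW direction, and $(a_i,b_i)=(1,0)$.*

In case 2 each update minimizes $f$ exactly over its block. So, unlike in the unconstrained case [9], block curvatures and the KL constant alone do not control the rate. This case also shows that Theorem 2 fails for curved sets.

**Remark 4.** Condition (6) cannot be dropped either. For $M\ge2$, consider on $[0,1]^3$

$$f(t,y,z)=\tfrac12(t/M-y)^2+z(My+t/M)+\tfrac12z^2,\qquad x_*=0 .$$

With PFW we may take $L_i=a_i=b_i=1$. Assumption 3 holds with $\mu=1$. Indeed, if $z>0$ then $\partial_zf\ge\sqrt{2f}$, and if $z=0$ then moving $y$ towards $t/M$ gives slope $\sqrt{2f}$.

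Start at $(M^2\xi,0,\xi)$ with $\xi>0$ small. Then $h_0=(M+1)^2\xi^2/2$, and the three gains are at most $2h_0/M^2$, $0$ and $2h_0/(M+1)$. As $f$ is convex in each variable, every single-block update has $h_1\ge(1-2/M)h_0$. Hence no constant $K$ independent of $M$ is valid for all $k$.

## 6 Conclusions

For the FW variants with SSC on a product of polytopes, the optimality gap falls by a constant factor within $O\big(m(1+\rho/\mu)+\sum_iL_i/(\mu\tau_i^2)\big)$ block updates. Near the minimizers described in Theorem 2, the term containing $\rho$ is absent.

The lower bounds concern Algorithm 1 under arbitrary block selection, not all projection free methods. Two questions remain open. The first is whether $\rho$ affects the asymptotic rate on polytopes when (6) fails, since Remark 4 concerns only the first iteration. The second is whether the factor $1/\tau_i$ in $a_i$ is needed for general direction rules.

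## 7 Appendix

### 7.1 The gain bound

In this subsection we work in one block and drop its index. Let $x^+=\mathrm{SSC}(x,g,\ell)$ and $G=\langle g,x^+-x\rangle$, and assume that the chain terminates. The first lemma is essentially contained in the proof of [1, Lemma 1].

**Lemma 1.** *Every point $y_l$ of the chain, including $x^+$, satisfies*

$$\ell\|y_l-x\|^2\le\langle g,y_l-x\rangle\le G .$$

*Moreover, some selected direction $d_j$ satisfies $\langle g,\hat d_j\rangle\le\sqrt{\ell G}$.*

*Proof.* The first claim holds because every step preserves the first constraint defining $\Omega_l$, and $\langle g,y_l\rangle$ is nondecreasing.

The second claim is trivial if the chain ends with a zero direction. Otherwise the last step, of index $T$, has $\alpha_T=\beta_T$, so $x^+$ is not interior to $\Omega_T$. There are two possibilities.

If $\ell\|x^+-x\|\ge\langle g,\hat d_T\rangle$, then $j=T$ works by the first claim.

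If instead $\ell\|x^+-x\|^2=G$, note that $G>0$, because $\beta_0=\langle g,d_0\rangle/(\ell\|d_0\|^2)>0$. The claim then follows from

$$G=\sum_l\alpha_l\|d_l\|\langle g,\hat d_l\rangle\ge\|x^+-x\|\min_l\langle g,\hat d_l\rangle=\sqrt{G/\ell}\,\min_l\langle g,\hat d_l\rangle .\qquad\square$$

The next lemma bounds the weight that must be moved to pass from one point of a polytope to another. Bounds of this kind go back to Garber and Hazan [19], and this form is known from [12, 20]. We include a proof.

**Lemma 2.** *Let $\lambda$ be a probability vector on $V$ with barycentre $x$, and let $z\in\operatorname{conv}V$. There is a probability vector $\lambda'$ with barycentre $z$ such that $\sum_{u\in V}(\lambda_u-\lambda'_u)_+\le\|z-x\|/\Phi$.*

*Proof.* Assume $z\ne x$. Among the probability vectors with barycentre $z$, choose $\lambda'$ closest to $\lambda$ in the $\ell_1$ norm. Write $\lambda'-\lambda=\theta(\omega^+-\omega^-)$, where $\omega^\pm$ are probability vectors with disjoint supports. Then $\theta=\sum_u(\lambda_u-\lambda_u')_+$ and $\theta\omega^-\le\lambda$. Let $u^\pm$ be the barycentres of $\omega^\pm$, and let $F=\mathcal F(u^+)$.

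Suppose an atom $u$ in the support of $\omega^-$ lies in $F$. Since $u^+$ is in the relative interior of $F$, it is the barycentre of a probability vector $\omega$ with $\omega_u>0$. Then $\lambda+\theta(\omega-\omega^-)$ is a probability vector with barycentre $z$, strictly closer to $\lambda$ than $\lambda'$. This is a contradiction.

So $F$ is a proper face and $u^-\in\operatorname{conv}(V\setminus F)$. Hence $\|z-x\|=\theta\|u^+-u^-\|\ge\theta\Phi$. $\square$

*Proof of Proposition 1.* Let $j$ be the index from Lemma 1, and let $z$ be any point of the block.

**Case 1.** The angle condition gives $\pi_{y_j}(g)\le\sqrt{\ell G}/\tau$. Therefore

$$\langle g,z-x\rangle\le\langle g,y_j-x\rangle+\pi_{y_j}(g)\|z-y_j\|\le G+\frac{\sqrt{\ell G}}\tau\Big(\|z-x\|+\sqrt{G/\ell}\Big),$$

which is (4) with the stated constants.

**Case 2.** If $y_j$ maximizes $\langle g,\cdot\rangle$, then $\langle g,z-x\rangle\le G$ and we are done. Assume it does not. Put

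$$\gamma=\langle g,d_j\rangle\le D\sqrt{\ell G},\qquad \Delta(u)=\langle g,s-u\rangle\ge0 .$$

Let $\lambda$ be any probability vector on $V$ with barycentre $x$, and take $\lambda'$ from Lemma 2. For every $t\ge0$, the inequality $\Delta\le(\Delta-t)_++t$ gives

$$\langle g,z-x\rangle=\sum_u(\lambda_u-\lambda_u')\Delta(u)\le\sum_u\lambda_u(\Delta(u)-t)_++\frac t\Phi\|z-x\|. \tag{7}$$

It suffices to find $\lambda$ for which the last sum is at most $G$, with $t=\gamma$ for PFW and $t=2\gamma$ for the other rules. Note that all steps before index $j$ are maximal.

For PFW, let $\lambda$ and $\lambda^j$ be the stored weights at $x$ and at $y_j$. Atoms with $\Delta(u)>0$ never receive weight. Every atom active at $y_j$ has $\Delta(u)\le\gamma$. Thus

$$G\ge\langle g,y_j-x\rangle=\sum_u(\lambda_u-\lambda^j_u)\Delta(u)\ge\sum_{u:\,\Delta(u)>\gamma}\lambda_u\Delta(u),$$

as required.

For AFW and FDFW, no step before index $j$ is a FW step, since a maximal FW step reaches a maximizer. So $y_{l+1}=y_l+\alpha_l(y_l-v_l)$ for $l<j$, and $y_l$ is a convex combination of $y_{l+1}$ and $v_l$. By induction, $x$ is a convex combination

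$$x=\nu y_j+\sum_{l<j}\nu_lv_l,\qquad\text{with }\ \Delta(v_l)\ge\Delta(y_l)\ge\Delta(y_j).$$

We expand this combination into atoms to obtain $\lambda$.

- Write $y_j$ as a combination of its active atoms (AFW), or of the vertices of $\mathcal F(y_j)$ (FDFW). By the choice of $d_j$ we have $\Delta(y_j)\le\gamma$, and each of these atoms has $\Delta(u)\le\Delta(y_j)+\gamma\le2\gamma$.
- Each $v_l$ is an atom (AFW), or minimizes $\langle g,\cdot\rangle$ on a face (FDFW). In both cases it is a convex combination of atoms $u$ with $\Delta(u)=\Delta(v_l)$.

For this $\lambda$,

$$\sum_u\lambda_u(\Delta(u)-2\gamma)_+\le\sum_{l<j}\nu_l\big(\Delta(v_l)-\Delta(y_j)\big)=\Delta(x)-\Delta(y_j)\le G .$$

**Case 3.** If $d_0=0$, the left side of (4) is nonpositive. Otherwise the chain takes one step, of size

$$\min\Big\{1,\frac{\langle g,s-x\rangle}{\ell\|s-x\|^2}\Big\}\ge\min(1,\zeta/\ell).$$

Hence $\langle g,z-x\rangle\le\langle g,s-x\rangle\le\max(1,\ell/\zeta)\,G$. $\square$

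### 7.2 Convergence rates

We return to the product domain. Lemma 1 and the upper bound in (3) give

$$f(x_k)-f(x_{k+1})\ge\frac12\sum_{i\in\mathcal M_k}G_i\ge\frac{L_{\min}}2\|x_{k+1}-x_k\|^2. \tag{8}$$

Call $x\in C$ *admissible* if $h=f(x)-f_*$ lies in $(0,\eta)$ and $\|x-x_*\|+\sqrt{2h/\mu}<\delta$. Every point of $C$ close enough to $x_*$ with $h>0$ is admissible. The following lemma is a standard consequence of a lower bound on the slope (see [21]).

**Lemma 3.** *Let $x$ be admissible and let $0<r\le\sqrt{2h/\mu}$. There is $z\in C\cap\bar B_r(x)$ with*

$$f(x)-f(z)\ge\sqrt{2\mu h}\,r-\frac\mu2r^2 .$$

*Proof.* Let $\psi=\sqrt{(f-f_*)_+}$ and $0<\vartheta<\sqrt{\mu/2}$. Let $z$ minimize $\psi+\vartheta\|\cdot-x\|$ on $C\cap\bar B_r(x)$. Then $\psi(z)\le\sqrt h-\vartheta\|z-x\|$.

Suppose that $\psi(z)>0$ and $\|z-x\|<r$. Assumption 3 applies at $z$ and gives a feasible unit direction along which $\psi$ decreases at a rate greater than $\vartheta$. This contradicts the choice of $z$.

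So $\psi(z)=0$ or $\|z-x\|=r$, and in both cases $\psi(z)\le\sqrt h-\vartheta r$. Let $\vartheta\uparrow\sqrt{\mu/2}$, pass to an accumulation point of the minimizers, and square. $\square$

The next lemma is the main estimate. At a point $x$, put $A=\sum_ia_iG_i$ and $B=(\sum_ib_iG_i)^{1/2}$.

**Lemma 4.** *At every admissible point,*

$$\sqrt{2\mu h}\le B+\sqrt{2(\rho+\mu)A}. \tag{9}$$

*Consequently, with the weights (5),*

$$h\le\frac12\sum_iw_iG_i. \tag{10}$$

*Proof.* Summing (4) over the blocks and applying the Cauchy-Schwarz inequality gives

$$\langle-\nabla f(x),z-x\rangle\le A+B\|z-x\|\qquad\text{for all }z\in C. \tag{11}$$

We may assume $\sqrt{2\mu h}>B$. Put $r=(\sqrt{2\mu h}-B)/(\rho+\mu)$, so that $0<r\le\sqrt{2h/\mu}$. Take $z$ from Lemma 3. The lower bound in (3) and (11) yield

$$\sqrt{2\mu h}\,r-\frac\mu2r^2\le f(x)-f(z)\le A+Br+\frac\rho2r^2 .$$

For our choice of $r$ this reads $(\sqrt{2\mu h}-B)^2\le2(\rho+\mu)A$, which is (9). Squaring (9) gives $h\le B^2/\mu+2(1+\rho/\mu)A$, which is (10). $\square$

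*Proof of Theorem 1.* Choose $r>0$ such that (10) holds at all points of $U=C\cap B_{2r}(x_*)$ with $f>f_*$. From now on, the only properties of the weights we use are this inequality and $w_i\ge1$.

If $h_0=0$, then by (8) the iterates either stay at $x_0$ or fall below $f_*$. The bounds are then trivial, with $E$ the whole space. So assume $h_0>0$ in Steps 1–4.

**Step 1: contraction.** Let $x_k\in U$ and $P_i=\min(G_i/2,h_k)$. Since $w_i\ge1$, inequality (10) implies $h_k\le\sum_iw_iP_i$. We now apply (8).

- Parallel selection lowers $h_k$ by at least $\min(h_k,\frac12\sum_iG_i)$.
- GS selection lowers it by at least $\max_iP_i$.
- Random sampling lowers it by at least $\sum_ip_iP_i$ in conditional expectation.

In each case the decrease is at least $h_k/K$.

Let $\sigma$ be the first index with $x_\sigma\notin U$ or $f(x_\sigma)<f_*$. By the above,

$$Y_k=q^{-k}h_k\mathbf 1_{\{k\le\sigma\}}$$

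is a nonnegative supermartingale. For the deterministic strategies it is nonincreasing.

**Step 2: path length.** Let $k<n$ and $f(x_n)\ge f_*$. We use (8), then the Cauchy-Schwarz inequality with weights $q^{j/2}$, then summation by parts:

$$\Big(\sum_{j=k}^{n-1}\|x_{j+1}-x_j\|\Big)^2\le\frac{2}{L_{\min}}\cdot\frac{q^{k/2}}{1-\sqrt q}\Big[q^{-k/2}h_k+(1-\sqrt q)\sum_{j=k+1}^{n-1}q^{-j/2}h_j\Big]. \tag{12}$$

If $h_j\le Hq^j$ for $k\le j<n$, the right side is at most

$$\frac{2}{L_{\min}}\cdot\frac{1+\sqrt q}{1-\sqrt q}\,Hq^k\le\frac{8K}{L_{\min}}Hq^k. \tag{13}$$

**Step 3: confinement.** Say that the run *escapes* if $\sigma<\infty$ and $f(x_\sigma)\ge f_*$. Choose $\tilde\delta\le r$ so small that $h_0<L_{\min}r^2/(32K)$, and put $N=\lfloor L_{\min}r^2/(8h_0)\rfloor$.

Suppose that the run escapes and that $\sup_kY_k\le q^{-N}h_0$. By (8) and the Cauchy-Schwarz inequality, the first $\min(N,\sigma)$ steps have total length at most $\sqrt{2Nh_0/L_{\min}}\le r/2$. By (13) with $k=N$ and $H=q^{-N}h_0$, the remaining steps before $\sigma$ have total length at most $\sqrt{8Kh_0/L_{\min}}<r/2$. Hence $x_\sigma\in U$, a contradiction.

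So the deterministic strategies never escape. For random sampling, the maximal inequality for nonnegative supermartingales gives

$$\mathbb P(\text{escape})\le q^N\le e^{-c/h_0},\qquad c=\frac{L_{\min}r^2}{16K}.$$

**Step 4: the bounds.** Let $E$ be the event that the run does not escape. On $E$ we have $h_k=0$ for $k\ge\sigma$, so $h_k\mathbf 1_E\le q^kY_k$. This proves the bounds on $h_k$.

Now multiply (12) by $\mathbf 1_{E'}$, let $n\to\infty$, and take expectations. The right side is linear in the $h_j$, so (13) bounds it with $H=h_0$. Thus the path has finite length almost surely on $E'$, and the bound on the iterates follows. The deterministic case is the same without expectations.

If $\delta=\eta=\infty$, we may take $U=C$, and no run escapes.

**Step 5: local minimizers.** Let $d$ be the displacement produced by the SSC in block $i$ from a point $x$. Lemma 1 and the stationarity of $x_*$ give

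$$L_i\|d\|^2\le\langle-\nabla f(x)^{(i)},d\rangle\le\|\nabla f(x)-\nabla f(x_*)\|\,\|d\|+\|\nabla f(x_*)\|\,\|x-x_*\| .$$

Hence $d\to0$ as $x\to x_*$. If $x_*$ is a local minimizer, we can therefore choose $r$ so small that $f\ge f_*$ on $U$ and after every update from $U$. Then $f(x_\sigma)<f_*$ is impossible, and $\sigma=\infty$ on $E$. $\square$

*Proof of Corollary 1.* By (8), the expected decrease at iteration $k$ is at least a fixed positive multiple of the expected sum of the gains at $x_k$. As $f$ is bounded below, the gains tend to zero almost surely. By (11), every accumulation point is then stationary. So $f(x_k)$ decreases to one of finitely many stationary values.

Fix such a value $\bar f$, and let $\mathcal E$ be the event $\sup_kq^{-k}(f(x_k)-\bar f)_+<\infty$. Restart the preceding proof at time $k$, and recall that a nonnegative supermartingale is almost surely bounded. It follows that each stationary point of value $\bar f$ has a neighbourhood with the following property: whenever $x_k$ lies in it, the conditional probability of $\mathcal E$ given the past is at least $1/2$.

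On the event $f(x_k)\to\bar f$, this happens infinitely often. By Lévy's zero-one law, $\mathcal E$ holds almost surely on that event. Now (12) and (13) give the convergence of the iterates and its rate. $\square$

The next proof shows that the negative gradient points towards a nearby minimizer. A property of this kind is known for unconstrained problems [22]. Here the gradient at the minimizer need not vanish, and we handle this by extrapolating beyond $x$ inside the polytope.

*Proof of Theorem 2.* It suffices to prove (10) near $x_*$ with the new weights. Let $x\in C$ be close to $x_*$, with $h=f(x)-f_*>0$. Lemma 3 with $r=\sqrt{2h/\mu}$ gives $z\in C$ such that $f(z)\le f_*$ and $d=x-z$ satisfies $\|d\|^2\le2h/\mu$. Local minimality gives $f(z)=f_*$, so $z\in\mathcal F(x_*)$ by (6).

The point $z+8d$ is feasible. Indeed, a constraint active at $x_*$ is active at $z$, so its slack at $z+8d$ is eight times its slack at $x$. The other constraints hold because $z+8d$ is close to $x_*$. Hence $f(z+8d)\ge f_*$.

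Put $\alpha=\langle\nabla f(z),d\rangle$ and $\beta=\frac12\langle d,\nabla^2f(x_*)d\rangle$. As $x\to x_*$, continuity of the Hessian gives

$$h=\alpha+\beta+o(\|d\|^2),\qquad 0\le8\alpha+64\beta+o(\|d\|^2),\qquad\langle\nabla f(x),d\rangle=\alpha+2\beta+o(\|d\|^2).$$

We have $\alpha+2\beta=\frac67(\alpha+\beta)+\frac1{56}(8\alpha+64\beta)$ and $\|d\|^2\le2h/\mu$. So $\langle\nabla f(x),d\rangle\ge\frac56h$ for $x$ close enough to $x_*$. By (11),

$$\frac56h\le A+B\sqrt{\frac{2h}\mu}\le A+\frac h2+\frac{B^2}\mu .$$

Thus $h\le3A+3B^2/\mu$, which is (10) with $w_i=6a_i+6b_i/\mu$. $\square$

### 7.3 The two lower bound instances

*Proof of Theorem 3.* **Case 1.** Let $C_i$ be the triangle with vertices $(\pm1,-\tau_i)$ and $(0,\tau_i)$. Then $D_i=2$ and $\Phi_i=2\tau_i$. Write $x^{(i)}=(u_i,t_i)$ and let

$$f(x)=\frac12\sum_i\big(L_iu_i^2+\mu t_i^2\big).$$

The minimizer $x_*=0$ is interior, and Assumptions 1–3 hold with the stated constants. Put $\kappa_i=L_i/(\mu\tau_i^2)\ge36$ and $\kappa=\sum_i\kappa_i$. Start from $u_i=0$ and $\mu t_i^2/2=h_0\kappa_i/\kappa$, with $h_0$ small.

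By monotonicity the iterates stay near $0$. There the weights of all three vertices are bounded away from zero and $\beta_0$ is small. So every SSC stops after the single step $\langle g,\hat d\rangle\hat d/L_i$, where $g=-(L_iu_i,\mu t_i)$. The direction $d$ is parallel to an edge, so $|\hat d_2|\le\varepsilon:=2\tau_i\le1/3$. The new negative block gradient is

$$g_1'=g_1\hat d_2^{\,2}-g_2\hat d_1\hat d_2,\qquad g_2'=g_2-\frac\mu{L_i}\langle g,\hat d\rangle\hat d_2 .$$

The inequality $|g_1|\le2\varepsilon|g_2|$ holds initially, and we show that it is preserved. It implies $|\langle g,\hat d\rangle|\le3\varepsilon|g_2|$, so

$$|g_2'|\ge\Big(1-\frac{12}{\kappa_i}\Big)|g_2|\ge\frac23|g_2|,\qquad|g_1'|\le(2\varepsilon^3+\varepsilon)|g_2|\le2\varepsilon|g_2'| .$$

Each update of block $i$ therefore multiplies $t_i^2$ by at least $(1-12/\kappa_i)^2\ge e^{-30/\kappa_i}$. If block $i$ receives $k_i$ of the first $k$ updates, Jensen's inequality gives

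$$h_k\ge h_0\sum_i\frac{\kappa_i}\kappa e^{-30k_i/\kappa_i}\ge h_0e^{-30k/\kappa}.$$

Since $W=4m+2\kappa\le19\kappa/9$, the claim follows.

**Case 2.** Let every block be $\{(u,t):u^2/2\le t\le1/2\}$, and put $\nu=2\mu\le\rho$. Group the blocks in pairs, and let $f$ be the sum over the pairs of

$$\varphi(u,t,u',t')=(\rho+\nu)(t+t')-\rho uu'.$$

This function is linear in each block and its Hessian has eigenvalues $0$ and $\pm\rho$, so Assumption 1 holds. When both blocks lie on the parabola $t=u^2/2$, it equals

$$Q(u,u')=\frac\nu2(u^2+u'^2)+\frac\rho2(u-u')^2 .$$

Elsewhere it is larger. So $x_*=0$ is the unique minimizer.

We check Assumption 3 for one pair, and then sum over the pairs. Write $\pi$ for the slope $\pi_x(-\nabla\varphi(x))$.

- If one block lies above the parabola, lowering its second coordinate shows $\pi\ge\rho+\nu$. Since $\varphi\le2(\rho+\nu)$, we get $\pi^2\ge\nu\varphi$.
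- If both lie on the parabola, move along the tangents $\pm(1,u)$ and $\pm(1,u')$, which have norm at most $\sqrt2$. At $|u|=1$ the descending tangent points towards the origin, so it belongs to the tangent cone. Thus $\pi^2\ge\frac12\|\nabla Q\|^2\ge\nu\varphi$.

In both cases $\pi^2\ge2\mu\varphi$.

The FW point of the block $(u,t)$ is $s=(\bar u,\bar u^2/2)$, where $\bar u=\vartheta u'$ and $\vartheta=\rho/(\rho+\nu)$. Put $\xi=t-u^2/2\in[0,1/2]$. Then

$$\langle g,s-(u,t)\rangle=(\rho+\nu)\Big(\xi+\frac{(u-\bar u)^2}2\Big),\qquad\|s-(u,t)\|^2\le3(u-\bar u)^2+\xi .$$

So case 3 of Proposition 1 applies with $\zeta_i=(\rho+\nu)/6\ge L_i$. We get $(a_i,b_i)=(1,0)$, and every update moves its block to $s$.

Start with all blocks at $(u_0,u_0^2/2)$, where $u_0>0$ is small. After $n$ updates within a pair we have $\min(u,u')\ge\vartheta^nu_0$. The value of that pair is then at least $\vartheta^{2n}\ge e^{-4n\mu/\rho}$ times its initial value $\nu u_0^2$. Jensen's inequality over the $m/2$ pairs gives

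$$h_k\ge h_0\,e^{-8k\mu/(m\rho)}.$$

Since $W=4m(1+\rho/\mu)\le6m\rho/\mu$, the claim follows. $\square$
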